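# Stable propagation of arbitrarily long spike trains locked by subthreshold oscillations in a continuum of integrate-and-fire neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence of spikes can carry information through neural tissue if the intervals between the spikes survive propagation. Computations by Kerr, Ashwin and Wedgwood show that subthreshold oscillations lock the interval of a two-spike wave in a network of integrate-and-fire neurons. Here we prove that, in the continuum limit of their model, this mechanism transmits messages of unlimited length. We assume that the one-spike wave reaches threshold transversally, is spectrally stable and has an oscillatory tail, and we verify this on an open set of parameters. Given finitely many letters, represented by sufficiently long intervals spaced one natural period apart, every finite or infinite word is then carried by a travelling wave. These waves are nonlinearly stable against small bounded perturbations, which need be neither smooth nor localised, and errors in the intervals decay at least as fast as $t^{-1/2}$. The constants depend on the alphabet but not on the word or its length, so the result covers aperiodic trains of infinitely many spikes. We also show that a non-oscillatory tail excludes widely spaced trains, and that spectral stability implies nonlinear stability for every transversal wave with finitely many spikes.

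## 1 Introduction

Whether an excitable medium can transmit a pattern of impulses without distorting it is one of the basic questions about such media. In the brain, where propagating activity is seen in many settings [1], it bears on whether spike timing can serve as a code. Each impulse alters the medium through which its successors travel, so the intervals of a train generally drift as it propagates.

Networks of integrate-and-fire (IF) neurons allow this question to be posed directly in terms of firing times. Their travelling waves were constructed by Ermentrout [2], Bressloff [3] and Oşan et al. [4]. Avitabile, Davis and Wedgwood [5] extended the linear stability analysis of [3] to waves with any finite number of spikes. Nonlinear stability theorems are available for rate-based neural fields [6, 7], and the leading edge of an IF wave with exponential coupling reduces to an ordinary differential equation (see [8]). For multi-spike waves in an IF continuum, however, the stability results known to us are spectral.

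Kerr, Ashwin and Wedgwood [9] added a linear ion channel to this model, so that the voltage can oscillate below threshold. They computed a ladder of two-spike waves, alternately stable and unstable, whose intervals follow the natural period of the neuron. They left open what role this period plays in waves with many spikes.

A similar mechanism is known for reaction–diffusion equations. Elphick, Meron, Rinzel and Spiegel [10] derived formal kinematic equations for widely spaced impulses, and predicted that oscillatory recovery permits many stable trains. Rigorous work gives the existence and stability of waves with a fixed finite number of pulses [11, 12], and a centre manifold reduction for infinitely many pulses [13]. A long train has no spectral gap that is uniform in its length in the supremum norm, because a disturbance can be handed from each spike to the next. Nonlinear stability of infinite trains against bounded perturbations has been proved for *periodic* trains by de Rijk [14] and Alexopoulos and de Rijk [15, 16], using Floquet–Bloch theory and the Cole–Hopf transform. A periodic train carries no information, and we know of no corresponding theorem for aperiodic trains in a homogeneous excitable medium.

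In this article we prove such a theorem for the continuum model of [9]. Under three hypotheses on the one-spike wave, we classify the waves of nearby speed whose intervals lie in a sufficiently distant window of given width, and count their unstable eigenvalues when they are finite (Theorem 1). Our main result is that those built from the stable intervals are nonlinearly stable in the supremum norm, uniformly in the number of spikes, which may be infinite (Theorem 2). The nonlinear part of the argument also shows that the spectral criterion of [5, 9] implies nonlinear stability for any finite transversal wave (Theorem 3).

In place of Floquet–Bloch theory, we compare the linearised firing times with a Markov chain on the spike index. We control the critical quadratic terms with a Carleson-type norm built from this chain, adapting an idea of Koch and Tataru [17] and Koch and Lamm [18].

The paper is arranged as follows. In Sect. 2, we describe the model and our hypotheses. In Sect. 3, we construct the locked waves and state their stability. In Sect. 4, we examine how locking depends on the parameters. Sect. 5 discusses the limits of the results, and the appendices contain the stability proofs.

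## 2 The continuum network model

We consider neurons at positions $x\in\mathbb R$ with voltage $v$, ion channel variable $u$ and synaptic variable $s$, governed by

$$
\begin{aligned}
\partial_t v&=I-v-u+s-\sum_k\delta(t-t_k(x)),\\
\partial_t u&=Rv-Du,\\
\partial_t s&=-\beta s+\beta\sum_k\int w(x-y)\,\delta(t-t_k(y))\,dy .
\end{aligned}\tag{1}
$$

Here $t_k(x)$ are the times at which $v(x,\cdot)$ reaches the threshold $1$, and $R\ge0$, $D>0$, $\beta>0$. The kernel is the balanced Mexican hat $w=A(\mathcal N_a-\mathcal N_b)$, where $A>0$, $b>a>0$, and $\mathcal N_a$ is the centred Gaussian density of variance $a^2$. The resting voltage is $v_{\rm rest}=DI/(R+D)$, and we assume that $\theta:=1-v_{\rm rest}>0$.

### 2.1 Solutions in terms of firing times

The responses to a reset and to a synaptic input are, for $t>0$,

$$
\eta(t)=(e^{t\mathbf M})_{11},\qquad h(t)=\beta\int_0^t\eta(t-r)e^{-\beta r}dr,\qquad \mathbf M=\begin{pmatrix}-1&-1\\R&-D\end{pmatrix}.
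$$

We set $\eta=h=0$ for $t\le0$. Thus $h$ is Lipschitz, with a corner at $0$. We fix $p_0>0$ such that, without firing, the state returns to rest at rate $O(e^{-p_0t})$.

Take a bounded Borel initial state with $v(\cdot,0)\le1$, and let $v_{\rm free}$ be the voltage it would produce without firing. A *solution* is an increasing sequence of Borel firing time functions $t_k(x)\ge0$, where the value $\infty$ means that no further firing occurs. We require the number of firing times in each bounded interval to be bounded uniformly in $x$. We also require that

$$
v(x,t)=v_{\rm free}(x,t)+\sum_k\int w(x-y)h(t-t_k(y))\,dy-\sum_k\eta(t-t_k(x))\tag{2}
$$

satisfies $v\le1$ for $t\ge0$, with equality exactly at the firing times.

### 2.2 Travelling waves and their perturbations

Let $J=\{1,\dots,m\}$, with $J=\mathbb N$ if $m=\infty$. A wave of speed $c=1/\sigma>0$ has firing times $t_j(x)=\tau_j+\sigma x$ for $j\in J$. We take $\tau_1=0$, write $\tau_{jk}=\tau_j-\tau_k$, and assume that the intervals $T_j=\tau_j-\tau_{j-1}$ have a positive lower bound. With $w_\sigma(r)=\sigma^{-1}w(r/\sigma)$ and $\xi=t-\sigma x$, the profile of $v-v_{\rm rest}$ is

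$$
P(\xi)=\sum_kU(\xi-\tau_k,\sigma),\qquad U=V-\eta,\qquad V(\xi,\sigma)=(w_\sigma*h)(\xi).\tag{3}
$$

These firing times define a *travelling wave* if $P(\tau_j)=\theta$ for all $j$ and $P<\theta$ elsewhere. All our waves are therefore admissible in the sense of [9].

Let $P_j(\xi)=P(\xi)+\eta(\xi-\tau_j)$ be the profile without its $j$th reset. We call the wave *transversal* if there are $c_0>0$ and $0<r_0<\frac14\min\{1,\inf_j T_j\}$ such that

$$
P_j'\ge c_0\ \text{ on }[\tau_j-2r_0,\tau_j+2r_0],\qquad P\le\theta-c_0\ \text{ outside }\bigcup_j[\tau_j-r_0,\tau_j].\tag{4}
$$

For finite $m$ this simply means that $P'(\tau_j^-)>0$ for every $j$.

We write perturbed firing times as

$$
t_j(x)=t+\varphi_j(t),\qquad t=\tau_j+\sigma x,\tag{5}
$$

and set $\Delta_{jk}(t,r)=\varphi_j(t)-\varphi_k(t-r)$. The threshold condition becomes

$$
\sum_k\int w_\sigma(r-\tau_{jk})\,h\big(r+\Delta_{jk}(t,r)\big)dr-\sum_{k<j}\eta\big(\tau_{jk}+\Delta_{jk}(t,\tau_{jk})\big)=\theta.\tag{6}
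$$

Its linearisation at $\varphi=0$ is

$$
\begin{aligned}
(\mathcal L\varphi)_j(t)&=\sum_k\int_{[0,\infty)}\Delta_{jk}(t,r)\,\mathfrak m_{jk}(dr),\\
\mathfrak m_{jk}(dr)&=w_\sigma(r-\tau_{jk})h'(r)\,dr-\mathbf 1_{k<j}\,\eta'(\tau_{jk})\,\delta_{\tau_{jk}}(dr).
\end{aligned}\tag{7}
$$

For $k\neq j$, the total mass of $\mathfrak m_{jk}$ is $U_\xi(\tau_{jk},\sigma)$.

For finite $m$, define the matrix $\mathcal L(z)$ by $\mathcal L(e^{zt}\Phi)=e^{zt}\mathcal L(z)\Phi$. The zeros of $\det\mathcal L(z)$ are the eigenvalues of the wave, as in [5, 9]. Translation invariance gives a zero at $z=0$. The wave is *spectrally stable* if this zero is simple and there is no other in $\operatorname{Re}z\ge0$.

### 2.3 The one-spike wave and its tail

Our first two hypotheses concern the case $m=1$.

**(H1)** There is a transversal one-spike wave, with $\sigma=\sigma_0$.

**(H2)** This wave is spectrally stable. That is, the only zero in $\operatorname{Re}z\ge0$ of
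$$E(z)=\int_0^\infty w_{\sigma_0}(r)h'(r)(1-e^{-zr})\,dr$$
is a simple zero at $0$.

As $|z|\to\infty$ in $\operatorname{Re}z\ge-1$, we have $E(z)\to V_\xi(0,\sigma_0)>0$. Since $E$ has no positive zero,

$$
d:=E'(0)=\sigma_0V_\sigma(0,\sigma_0)>0.
$$

Put $p=(D+1)/2$. When $4R>(D-1)^2$, the eigenvalues of $\mathbf M$ are $\nu=-p+i\omega$ and $\bar\nu$, where $\omega=\frac12\sqrt{4R-(D-1)^2}$. For $t>0$ we then have

$$
\eta(t)=\operatorname{Re}\Big(\frac{\nu+D}{i\omega}e^{\nu t}\Big),\qquad h(t)=\operatorname{Re}\Big(\frac{\nu+D}{i\omega}\,\frac{\beta(e^{\nu t}-e^{-\beta t})}{\beta+\nu}\Big).
$$

Using this formula for $h$ on the whole line changes $V(\xi,\sigma)$, for $\xi>0$, only by a Gaussian tail. Hence, for some $c_*>0$,

$$
U(\xi,\sigma)=\operatorname{Re}\big(Z(\sigma)e^{\nu\xi}\big)+O(e^{-\beta\xi})\quad(\xi>0),\qquad U(\xi,\sigma)=O(e^{-c_*\xi^2})\quad(\xi<0),\tag{8}
$$

where

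$$
Z(\sigma)=\frac{\nu+D}{i\omega}\Big(\frac{\beta\,\hat w(\sigma\nu)}{\beta+\nu}-1\Big),\qquad\hat w(z)=A\big(e^{a^2z^2/2}-e^{b^2z^2/2}\big).\tag{9}
$$

The estimates (8) are locally uniform in $\sigma$, and may be differentiated in $\xi$ and $\sigma$. Our last hypothesis says that the oscillation dominates the tail.

**(H3)** $4R>(D-1)^2$, $\beta>p$, and $Z:=Z(\sigma_0)\ne0$.

Under (H3) we take $p_0=p$. The leading term of the tail vanishes at the points

$$
\xi_n=\frac{n\pi-\pi/2-\arg Z}{\omega},
$$

crossing zero upwards when $n$ is even and downwards when $n$ is odd.

## 3 Existence and stability of locked waves

### 3.1 Construction of locked waves

A *word* is a sequence $(n_j)$, indexed by $j\in J\setminus\{1\}$, of letters from $\{N,\dots,N+M\}$.

**Theorem 1.** *Assume (H1)–(H3) and fix $M\ge1$. There are a neighbourhood $\Sigma$ of $\sigma_0$ and an integer $N_0$ such that the following hold for every $N\ge N_0$, every $2\le m\le\infty$ and every word.*

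1. *There is exactly one travelling wave with $\sigma\in\Sigma$ and $|T_j-\xi_{n_j}|\le\pi/(2\omega)$ for all $j$. It satisfies (4) with constants independent of $N$, $m$ and the word. As $N\to\infty$, we have $\sigma\to\sigma_0$ and $\sup_j|T_j-\xi_{n_j}|\to0$, uniformly in $m$ and the word.*
2. *If $m<\infty$, the only zero of $\det\mathcal L(z)$ on the imaginary axis is a simple zero at $0$. The number of zeros in $\operatorname{Re}z>0$, counted with multiplicity, equals the number of odd letters in the word.*

*Proof.* Put $T=\xi_N-\pi/(2\omega)$ and $\chi=e^{-pT}$. Implied constants depend only on $M$ and the model, and $o(\cdot)$ refers to $N\to\infty$, uniformly in $m$ and the word.

*Part 1.* Choose a compact interval $\Sigma$ around $\sigma_0$ on which $V_\sigma(0,\sigma)\ge d/(2\sigma_0)$. By (8), the equation $P(\tau_1)=\theta$ forces $\sigma-\sigma_0=O(e^{-c_*T^2})=o(\chi)$. Write $\sigma=\sigma_0+\chi\varsigma$. After division by $\chi$, the equations $P(\tau_1)=\theta$ and $P(\tau_j)=P(\tau_1)$ read

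$$
\frac d{\sigma_0}\varsigma=\mathcal R_1,\qquad(-1)^{n_j}|Z|e^{-p(T_j-T)}\sin\omega(T_j-\xi_{n_j})=\mathcal R_j\quad(j\ge2).\tag{10}
$$

Consider the set where $|\varsigma|\le1$ and $|T_j-\xi_{n_j}|\le\pi/(2\omega)$, with the supremum norm. On this set, $\mathcal R$ and its Lipschitz constant are $o(1)$. Indeed, by (8), the contributions to both are bounded as follows:

- the spike $n\ge2$ places earlier contributes $O(n\chi^{n-1})$;
- the spike $n\ge1$ places later contributes $O(n\chi^{-1}e^{-c_*n^2T^2})$;
- the errors in $V(0,\sigma)$ and $U(T_j,\sigma)$ contribute $O(\chi+e^{-(\beta-p)T})$.

Every solution of (10) is therefore within $o(1)$ of $(0,(\xi_{n_j}))$. On a small fixed ball about that point, the left-hand sides have uniformly Lipschitz inverses. The contraction principle gives exactly one solution.

Where $\tau_j$ is the offset nearest to $\xi$, the difference $P(\xi)-U(\xi-\tau_j,\sigma_0)$ is $o(1)$ in $C^1$. Thus (4) is inherited from the one-spike wave, and it implies that $P<\theta$ away from the firing times.

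*Part 2.* Put $\lambda_1=0$ and, for $j\ge2$,

$$
\lambda_j=U_\xi(T_j,\sigma)=(-1)^{n_j}\omega|Z|e^{-p\xi_{n_j}}(1+o(1)),\tag{11}
$$

so that $|\lambda_j|$ is comparable to $\chi$. For $i=0,1$, $0\le\mu=O(\chi)$ and $n=|j-k|$, the Gaussian decay of $w$ gives, after decreasing $c_*$,

$$
\int r^ie^{\mu r}|\mathfrak m_{jk}|(dr)\lesssim\begin{cases}(nT)^i(2\chi)^n,&k<j,\\ e^{-c_*n^2T^2},&k>j.\end{cases}\tag{12}
$$

The same integrals of $|\mathfrak m_{jj}-w_{\sigma_0}h'\,dr|$ are $o(\chi)$. These bounds also hold when $m=\infty$.

Multiply the $(j,k)$ entry of $\mathcal L(z)$ by $\chi^{(j-k)/2}$, which leaves the determinant unchanged. By (12), on $\operatorname{Re}z\ge-\chi$ the new matrix equals $\operatorname{diag}(E(z)+\lambda_j)$ plus a remainder of norm $o(\chi)$ on $\ell^\infty$.

We have $E(z)=dz+O(z^2)$ near $0$, and $|E(z)|\gtrsim\min\{1,|z|\}$ on $\operatorname{Re}z\ge0$. For fixed small $C_1$ and large $C_2$, it follows that $|E(z)+\lambda_j|\gtrsim\chi$ on

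$$
\{|z|=C_1\chi\}\ \cup\ \{\operatorname{Re}z=0,\ |z|\ge C_1\chi\}\ \cup\ \{\operatorname{Re}z\ge0,\ |z|\ge C_2\chi\}.
$$

The matrix stays invertible on this set as the remainder is scaled down to zero. By the argument principle, we may therefore count the zeros of $\prod_j(E+\lambda_j)$ instead.

Each factor has one zero in $|z|<C_2\chi$, at $-(1+o(1))\lambda_j/d$. The disc $|z|<C_1\chi$ thus contains one zero of the determinant, which must be $0$. The rest of the right half-plane contains one zero for each odd letter. ∎

### 3.2 Wave perturbations and nonlinear stability

**Theorem 2.** *Assume (H1)–(H3), fix $M\ge1$, and let $N$ be sufficiently large. There are constants $\varepsilon_0,C,\gamma>0$, depending only on $N$, $M$ and the model parameters, with the following property.*

*Take any $2\le m\le\infty$, any word of even letters, and the corresponding wave of Theorem 1. Take any Borel initial state $(v,u,s)$ with $v\le1$ that differs from the state of the wave at time $0$ by at most $\varepsilon\le\varepsilon_0$ at every $x$.*

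*Then (1) has exactly one solution. The neuron at $x$ fires once for each $j\in J$ with $t:=\tau_j+\sigma x\ge0$, at a time $t_j(x)$, and at no other time. These times satisfy*

$$
|t_j(x)-t|\le C\varepsilon\tag{13}
$$

*and, whenever the spikes $j-1$ and $j$ both occur,*

$$
|t_j(x)-t_{j-1}(x)-T_j|\le C\varepsilon\min\big\{(1+t)^{-1/2},\ e^{j/8-\gamma t}\big\}.\tag{14}
$$

*For each $j$, the shift $t_j(x)-\tau_j-\sigma x$ converges exponentially as $x\to\infty$, to a limit independent of $j$.*

An alphabet with $k$ even letters therefore gives $k^{m-1}$ stable $m$-spike waves, and uncountably many stable infinite ones if $k\ge2$. For small $\varepsilon$, every neuron recovers the letters passing it by rounding its intervals to the nearest $\xi_n$. The network thus carries $\log_2k$ bits per spike over unlimited distances, with a tolerance that does not shrink as the message grows.

The next result requires neither an oscillatory tail nor widely spaced spikes.

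**Theorem 3.** *Let $R\ge0$ and $D,\beta>0$. Every transversal, spectrally stable travelling wave with $m<\infty$ satisfies the conclusions of Theorem 2, with constants depending on the wave.*

The proofs are in the appendices. To see the difficulty in Theorem 2, note that (7) reduces formally to the kinematic equation

$$
d\,\varphi_j'=\lambda_j(\varphi_{j-1}-\varphi_j),
$$

of the kind derived in [10]. For even letters this equation obeys a maximum principle. The exact equation does not, since it has memory and couples spikes in both directions with both signs. Moreover, differences of bounded solutions are only expected to decay like $t^{-1/2}$, so a pointwise bound on the quadratic terms is not integrable in time. Appendix A deals with both problems.

## 4 Dependence of locking on model parameters

### 4.1 Parameters satisfying the hypotheses

**Proposition 1.** *Hypotheses (H1)–(H3) hold on a nonempty open set of parameters $(R,D,\beta,A,a,b,v_{\rm rest})$.*

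*Proof.* Begin with $R=0$, $D=1$, $a=1$ and any $\beta>1$. For $t>0$ we have $\eta(t)=e^{-t}$ and $h(t)=\beta(e^{-t}-e^{-\beta t})/(\beta-1)$.

On $(0,\infty)$, the function $h'$ changes sign once, at $t_*=\log\beta/(\beta-1)$. So does $w$, at $y_*=(2b^2\log b/(b^2-1))^{1/2}$. Choose $\sigma_0=t_*/y_*$. Then $w_{\sigma_0}h'>0$ almost everywhere on $(0,\infty)$. Hence $V_\xi(0,\sigma_0)>0$, $E'(0)>0$, and $\operatorname{Re}E(z)>0$ for all $z\ne0$ with $\operatorname{Re}z\ge0$.

Define $\theta=V(0,\sigma_0)$. Since $h\ge0$, $\int h=1$ and $h(t)\ge C^{-1}t$ on $[0,1]$, we have for $\sigma_0\le1$

$$
\frac\theta A=\int_0^\infty\big(\mathcal N_1(y)-\mathcal N_b(y)\big)h(\sigma_0y)\,dy\ \ge\ \frac{\sigma_0}{C'}-\frac1{\sqrt{2\pi}\,b\,\sigma_0}.
$$

As $b\to\infty$, $\sigma_0$ is of order $(\log b)^{-1/2}$. We may therefore fix $b$ so that $\theta>0$.

On $(-\infty,0)$, the function $w_{\sigma_0}'$ is first negative and then positive. Convolution with a one-sided exponential preserves this pattern, except that the positive part may disappear. Since $h$ is a convolution of two such exponentials, $V$ first decreases from $0$ and then increases on $(-\infty,0]$. Thus $U<\theta$ for $\xi<0$. For $\xi>0$ we have $|V|\le CAe^{-\xi}$, so $U<0$ when $A$ is small. This proves (H1) and (H2) at $R=0$.

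Near this parameter point, $\eta$, $h$ and $h'$ vary continuously in the norm $\sup_{t>0}e^{t/2}|\cdot|$. So $U$ varies continuously in the supremum norm, $V$ in $C^1$, and $E$ uniformly on $\operatorname{Re}z\ge-1$. With $\theta=V(0,\sigma)$, both (4) and (H2) persist. Since $V_\sigma\ne0$, we may use $\theta$ as a parameter in place of $\sigma$.

Finally, take $D=1$ and small $R>0$. Then $4R>(D-1)^2$, $\beta>p=1$, and $Z=-1+O(A)\ne0$. These conditions are open as well. ∎

### 4.2 Loss of locking without an oscillatory tail

If $4R<(D-1)^2$ or $\beta<p$, the slowest mode of the tail is real. When that mode is simple and its coefficient is nonzero, the following result applies.

**Proposition 2.** *Let $\Sigma\subset(0,\infty)$ be compact. Suppose that, for some $\gamma>0$, $e^{\gamma\xi}U(\xi,\sigma)$ converges uniformly on $\Sigma$ as $\xi\to\infty$, to a limit bounded away from zero. Then there is $T_0$ such that no travelling wave with $\sigma\in\Sigma$ and $2\le m\le\infty$ has all its intervals at least $T_0$.*

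*Proof.* Let $T=\inf_jT_j$, and choose $j$ with $T_j\le T+1$. The Gaussian bound in (8) holds for all parameters. Hence, for large $T$,

$$
0=P(\tau_j)-P(\tau_1)=U(T_j,\sigma)+O(e^{-2\gamma T}).
$$

This is impossible, because $|U(T_j,\sigma)|\gtrsim e^{-\gamma T}$. ∎

### 4.3 Rearrangement of the solution branches

By (9), $Z$ vanishes when $\beta\hat w(\sigma_0\nu)=\beta+\nu$, that is, when the oscillation excited by the synaptic input cancels the one excited by the reset. These are two real conditions. Paths in the $(R,D)$ plane that pass closely on opposite sides of a nondegenerate zero change $\arg Z$ by about $\pi$ and $-\pi$. They therefore shift the ladder $(\xi_n)$ by one step in opposite directions.

Such a rearrangement was observed in [9] near $(R,D)=(5,0.88)$, on inadmissible parts of the branches. A rough evaluation there, with the other parameters of [9], gives $c\approx3.6$ and agreement of the two sides to within a few per cent. This identification is not rigorous, and no proof relies on it.

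## 5 Discussion

Under (H1)–(H3), we have shown that the locking found for two spikes in [9] extends to trains of any length, and that it protects arbitrary words against small disturbances acting on the whole network at once. The hypotheses involve only the one-spike wave. Theorem 3 also gives a dynamical meaning to the spectral criterion used in [5, 9], including for tightly packed waves.

The results have several limits. They concern the continuum model on the line. The intervals in Theorems 1 and 2 must be long, and our constants deteriorate as $N$ grows, reflecting a locking rate of order $e^{-p\xi_N}$. We have verified the hypotheses for broad inhibition, weak coupling and small $R$, whereas at the default parameters of [9] the evidence for (H1) and (H2) is numerical. For finite words containing an odd letter we have proved only spectral instability.

It would be useful to know the sizes of the basins of attraction and the effect of persistent noise. Since Appendix A makes no use of the IF model, it may also help in treating aperiodic pulse trains in reaction–diffusion systems.

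## Appendix A. A linear estimate that is uniform in the number of spikes

In this appendix time is denoted by $\zeta$, and $\langle\zeta\rangle=1+\zeta$. Functions are real Borel functions on $J\times\mathbb R$ that vanish for $\zeta<0$ and are bounded on each set $J\times[0,\Lambda]$. Suprema are taken over all points. Define

$$
\Gamma\varphi(\zeta)=\int_0^\infty e^{-r}\varphi(\zeta-r)\,dr,\qquad\mathcal D=1-\Gamma,\qquad(\nabla\varphi)_j=\begin{cases}\varphi_{j-1}-\varphi_j,&j\ge2,\\0,&j=1.\end{cases}
$$

Since $(\Gamma\varphi)'=\mathcal D\varphi$ almost everywhere,

$$
\varphi(\zeta)-\varphi(\zeta-r)=\mathcal D\varphi(\zeta)-\mathcal D\varphi(\zeta-r)+\int_{\zeta-r}^\zeta\mathcal D\varphi.\tag{A1}
$$

Let $\mathfrak A$ be the Banach algebra of operators given by matrices of signed measures,

$$
(B\varphi)_j(\zeta)=\sum_k\int_{[0,\infty)}\varphi_k(\zeta-r)B_{jk}(dr),\qquad\|B\|=\sup_j\sum_k\int e^{|j-k|+r/2}|B_{jk}|(dr)<\infty.
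$$

It contains $\Gamma$, $\mathcal D$ and $\nabla$. Scalar convolutions, such as $\Gamma$ and $\mathcal D$, commute with all of its elements. We study

$$
L=\mathcal D-\Gamma\alpha\nabla+S_1\mathcal D+S_2\nabla,\tag{A2}
$$

where $\alpha=\operatorname{diag}(\alpha_j)$ with $0<\alpha_-\le\alpha_j\le\frac12$, and $S_1,S_2\in\mathfrak A$ are small. All constants and smallness conditions in this appendix depend only on $\alpha_-$.

Lemma 1 makes the perturbation second order. Lemma 2 collects estimates for the unperturbed chain, and Lemma 3 shows that its smoothing property survives the perturbation. Proposition 3 then bounds the inverse of $L$.

### A.1 Reduction to a perturbed Markov chain

**Lemma 1.** *If $\epsilon=\|S_1\|+\|S_2\|$ is small, there are $B,S\in\mathfrak A$ and a diagonal matrix $\tilde\alpha$ such that $\|B-1\|+\|S\|+\|\tilde\alpha-\alpha\|\lesssim\epsilon$ and*
$$BL=\mathcal D-\Gamma\tilde\alpha\nabla+S\mathcal D^2 .$$

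*Proof.* We have $L=(1+\alpha\nabla+S_1)\mathcal D-(\alpha-S_2)\nabla$. Hence

$$
\nabla=B_1\mathcal D-B_0L,\qquad B_0=(\alpha-S_2)^{-1},\quad B_1=B_0(1+\alpha\nabla+S_1),\tag{A3}
$$

with $B_0,B_1$ bounded in $\mathfrak A$. Therefore $S_1\mathcal D+S_2\nabla=S_3\mathcal D-S_2B_0L$, where $S_3=S_1+S_2B_1$.

In the formula for $S_3\varphi$, write
$$\varphi_k(\zeta-r)=\varphi_j(\zeta)+[\varphi_k(\zeta-r)-\varphi_k(\zeta)]+[\varphi_k(\zeta)-\varphi_j(\zeta)].$$
Apply (A1) to the first bracket and telescope the second. This gives $S_3=\varrho+S_4\mathcal D+S_5\nabla$, where $\varrho$ is a diagonal matrix and $\|\varrho\|+\|S_4\|+\|S_5\|\lesssim\epsilon$. Using (A3) once more, we find

$$
(1+S_2B_0+S_5B_0\mathcal D)L=(1+\varrho)\mathcal D-\Gamma\alpha\nabla+(S_4+S_5B_1)\mathcal D^2 .
$$

Multiplication by $(1+\varrho)^{-1}$ completes the proof. ∎

For the rest of this appendix we write $\alpha$ for $\tilde\alpha$, so that $\alpha_-/2\le\alpha_j\le2/3$. The matrix $K=1+\alpha\nabla$ is stochastic, with diagonal entries at least $1/3$. The reduced operator is

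$$
L_1:=BL=1-\Gamma K+S\mathcal D^2,\qquad\text{where}\quad 1-\Gamma K=K\mathcal D-\alpha\nabla.\tag{A4}
$$

The equation $L_1\varphi=f$ has a unique solution, by a Neumann series on each $[0,\Lambda]$ in the norm $\sup e^{-3\zeta}|\varphi|$. The inverse of $1-\Gamma K$ is the positive operator

$$
G=\sum_{n\ge0}K^n\Gamma^n .
$$

### A.2 Norms and kernel estimates

Put $\kappa=\alpha_-/40$. For $\vartheta\in\{0,\frac12,1\}$, define

$$
\|F\|_\vartheta=\sup\langle\zeta\rangle^\vartheta|F_j(\zeta)|,\qquad\|F\|_{\rm e}=\sup e^{\kappa\zeta-j/8}|F_j(\zeta)|,\qquad[\![F]\!]=\sup G|F|.
$$

Our Carleson-type norm is $\|F\|_{\rm c}=[\![F^\sharp]\!]$, where

$$
F^\sharp_j(\zeta)=\sup_{k\in J,\ \zeta'\le\zeta}e^{-|j-k|/2-(\zeta-\zeta')/4}|F_k(\zeta')|.
$$

We have $(F^\sharp)^\sharp=F^\sharp$. For $B\in\mathfrak A$, we also have $|BF|\le\|B\|F^\sharp$ and $(BF)^2\le\|B\|^2(F^2)^\sharp$. It follows that $B$ has norm $\lesssim\|B\|$ with respect to $\|\cdot\|_\vartheta$, $\|\cdot\|_{\rm e}$ and $\|\cdot\|_{\rm c}$, and that

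$$
\|(BF)^2\|_{\rm c}\le\|B\|^2\|F^2\|_{\rm c}.\tag{A5}
$$

With $g_\varphi=(|\mathcal D\varphi|^2+|\nabla\varphi|^2)^{1/2}$, define Banach spaces $X$ and $Y$ by

$$
\|\varphi\|_X=\|\varphi\|_0+\|g_\varphi\|_{1/2}+\|g_\varphi\|_{\rm e}+\|g_\varphi^2\|_{\rm c}^{1/2},\qquad\|f\|_Y=\|f\|_1+\|f\|_{\rm e}+\|f\|_{\rm c}.
$$

All our operators are causal. In the proofs below we therefore take every norm over $[0,\Lambda]$, with $\Lambda\ge1$, and obtain constants independent of $\Lambda$. The norms are then finite, so small terms may be absorbed.

**Lemma 2.** *The following estimates hold.*

*(a) For $k\le3$, the operator $\mathcal D^k\Gamma^n$ has norm $\lesssim\langle n\rangle^{-k/2}e^{-n/(8\Lambda)}$ with respect to $\|\cdot\|_0$ on $[0,\Lambda]$.*

*(b) $\|G\mathcal DF\|_0+\|G\alpha\nabla F\|_0\lesssim\|F\|_{1/2}$.*

*(c) If $H\ge0$, then $\|\Gamma H\|_{\rm c}\lesssim[\![H]\!]+\|H\|_{1/2}+\|H\|_{\rm e}$.*

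*Proof.* (a) For $n\ge1$, the kernel of $\Gamma^n$ is $\gamma_n(r)=r^{n-1}e^{-r}/(n-1)!$, a probability density with mean and variance $n$. The kernel of $\mathcal D\Gamma^n$ is $\gamma_n-\gamma_{n+1}=(1-r/n)\gamma_n$, whose $L^1$ norm is at most $n^{-1/2}$. Also
$$\int_0^\Lambda\gamma_n\le\int_0^\infty e^{1-r/\Lambda}\gamma_n(r)\,dr=e(1+1/\Lambda)^{-n}\le e^{1-n/(2\Lambda)}.$$
Now split $\Gamma^n$ into four nearly equal powers, and attach $\mathcal D$ to $k$ of them.

(b) For fixed $r$, the sequence $\gamma_n(r)$ is a Poisson distribution, and so is unimodal. Thus
$$\sum_{n\ge1}|\gamma_n(r)-\gamma_{n+1}(r)|\le2\max_n\gamma_n(r)\lesssim\langle r\rangle^{-1/2}.$$
Since $K$ is stochastic,
$$|G\mathcal DF(\zeta)|\lesssim\|F\|_{1/2}\Big(1+\int_0^\zeta\langle r\rangle^{-1/2}\langle\zeta-r\rangle^{-1/2}dr\Big)\lesssim\|F\|_{1/2}.$$
The second bound follows from $G\alpha\nabla=G\mathcal DK-1$, which is a consequence of (A4).

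(c) For $n\in\mathbb Z$, let $H^{(n)}_j=H_{j-n}$, with $H$ extended by zero outside $J$. Directly from the definitions,

$$
(\Gamma H)^\sharp(\zeta)\le\sum_{n\in\mathbb Z}e^{-|n|/2}\int_0^\infty e^{-r/4}H^{(n)}(\zeta-r)\,dr.\tag{A6}
$$

For $j\ge2$, telescoping gives $H^{(n)}=H+\nabla F_n$, where $\pm F_n$ is a sum of $|n|$ shifts of $H$. Thus $\|F_n\|_{1/2}\le|n|\|H\|_{1/2}$. Bounding the component $j=1$ by means of $\|H\|_{\rm e}$, we obtain for all $j$ and all $\zeta\ge0$

$$
H^{(n)}\le\frac2{\alpha_-}\,\alpha(H+\nabla F_n)+e^{(1+|n|)/8}\|H\|_{\rm e}\,e^{-\kappa\zeta}.
$$

On functions independent of $j$, we have $GF=F+\int_0^\zeta F$. Applying $G$ and using (b), we get
$$[\![H^{(n)}]\!]\lesssim[\![H]\!]+|n|\|H\|_{1/2}+e^{|n|/8}\|H\|_{\rm e}.$$
Since $G$ commutes with time shifts, (A6) gives the claim. ∎

The next proof is a Hölder maximal regularity argument in the manner of Da Prato and Grisvard [19].

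**Lemma 3.** *If $\|S\|$ is small and $L_1\psi=F$, then $\|\mathcal D\psi\|_0\lesssim\Lambda^{1/2}\|F\|_0$ on $[0,\Lambda]$.*

*Proof.* For $\ell\ge1$, let $\Gamma_\ell$ be convolution with $\ell^{-1}e^{-r/\ell}\mathbf 1_{r>0}$, and let $\mathcal D_\ell=1-\Gamma_\ell$. Comparison of Laplace transforms gives

$$
\mathcal D=(\mathcal D+\ell^{-1}\Gamma)\mathcal D_\ell,\qquad\mathcal D_\ell=(\ell\,\Gamma_\ell+\mathcal D_\ell)\mathcal D.\tag{A7}
$$

Define $\|y\|_*=\|y\|_0+\Lambda^{1/4}\sup_{\ell\ge1}\ell^{-1/2}\|\mathcal D_\ell y\|_0$. The first identity with $\ell=\langle n\rangle^{1/2}$, together with Lemma 2(a), gives

$$
\|\Gamma^n\mathcal D^ky\|_0\lesssim\langle n\rangle^{1/4-k/2}e^{-n/(8\Lambda)}\Lambda^{-1/4}\|y\|_*\qquad(k=2,3).
$$

Summing the case $k=2$ over $n$ yields $\|G\mathcal D^2y\|_0\lesssim\|y\|_*$. By the second identity, $\|\mathcal D_\ell y\|_0\lesssim\min\{\|y\|_0,\ell\|\mathcal Dy\|_0\}$ for every $y$. Hence

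$$
\|\mathcal D_\ell G\mathcal D^2y\|_0\lesssim\Lambda^{-1/4}\|y\|_*\sum_n\min\{\langle n\rangle^{-3/4},\ell\langle n\rangle^{-5/4}\}\lesssim\ell^{1/2}\Lambda^{-1/4}\|y\|_*.
$$

Thus $\|G\mathcal D^2y\|_*\lesssim\|y\|_*$. In the same way, $\|G\mathcal DF\|_0\lesssim\Lambda^{1/2}\|F\|_0$ and

$$
\|\mathcal D_\ell G\mathcal DF\|_0\lesssim\|F\|_0\sum_n\ell^{1/2}\langle n\rangle^{-3/4}e^{-n/(8\Lambda)}\lesssim\ell^{1/2}\Lambda^{1/4}\|F\|_0.
$$

Now $y=\mathcal D\psi$ satisfies $y=G\mathcal DF-G\mathcal D^2Sy$, and $S$ commutes with $\mathcal D_\ell$. So $\|y\|_*\lesssim\Lambda^{1/2}\|F\|_0+\|S\|\|y\|_*$, and the last term can be absorbed. ∎

### A.3 Bounding the inverse

**Proposition 3.** *If $\|S_1\|+\|S_2\|$ is sufficiently small, then for every $f\in Y$ the solution of $L\varphi=f$ satisfies $\|\varphi\|_X\lesssim\|f\|_Y$.*

*Proof.* The operator $B$ of Lemma 1 is invertible and bounded on $Y$, so it suffices to treat $L_1\varphi=f$. By (A4),
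$$\alpha\nabla\varphi=(K+S\mathcal D)\mathcal D\varphi-f.$$
In view of (A5) and the inequality $\|f^2\|_{\rm c}\le\|f\|_0\|f\|_{\rm c}$, it is enough to estimate $\mathcal D\varphi$ in place of $g_\varphi$. Put $\psi=S\mathcal D\varphi$ and $\tilde f=f-\mathcal D\psi$, so that

$$
\varphi=\Gamma K\varphi+\tilde f.\tag{A8}
$$

*Step 1: boundedness and decay.* The commutator of an element of $\mathfrak A$ with multiplication by $\zeta$ is bounded in $\|\cdot\|_0$. Hence
$$\|L_1(\zeta\varphi)\|_0\lesssim\|f\|_1+\|\varphi\|_0,\qquad|\zeta\mathcal D\varphi-\mathcal D(\zeta\varphi)|\lesssim\|\varphi\|_0.$$
Applying Lemma 3 to $\zeta\varphi$ on each initial subinterval of length at least $1$ gives $\|\mathcal D\varphi\|_{1/2}\lesssim\|f\|_1+\|\varphi\|_0$.

On the other hand, $\varphi=Gf-G\mathcal D\psi$, so Lemma 2(b) gives $\|\varphi\|_0\lesssim\|f\|_{\rm c}+\|S\|\|\mathcal D\varphi\|_{1/2}$. Together, these yield
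$$\|\varphi\|_0+\|\mathcal D\varphi\|_{1/2}\lesssim\|f\|_Y.$$

*Step 2: decay near the leading spike.* Let $y=\alpha\nabla\varphi=(K-1)\varphi$. By (A8),
$$y=\Gamma Ky+\alpha\nabla\tilde f,\qquad\mathcal D\varphi=\Gamma y+\tilde f.$$
Since $y_1=0$ and $\alpha_j(1-e^{-1/8})\ge2\kappa$,
$$\|\Gamma Ky\|_{\rm e}\le\frac{1-2\kappa}{1-\kappa}\|y\|_{\rm e}.$$
Thus $\|\mathcal D\varphi\|_{\rm e}\lesssim\|\tilde f\|_{\rm e}\lesssim\|f\|_{\rm e}+\|S\|\|\mathcal D\varphi\|_{\rm e}$, and so $\|\mathcal D\varphi\|_{\rm e}\lesssim\|f\|_{\rm e}$.

*Step 3: the Carleson estimate.* Let $H=(\mathcal D\varphi)^2$, and define
$$q=\Gamma K(\varphi^2)-2\varphi\,\Gamma K\varphi+\varphi^2,\qquad q_0(\zeta)=\int_0^\infty e^{-r}\big(\varphi(\zeta)-\varphi(\zeta-r)\big)^2dr.$$
The function $q$ is the mean square increment of $\varphi$ under the Markov kernel $\Gamma K$. Keeping only the diagonal of $K$, we obtain $H\le q_0\le3q$.

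By (A8), $(1-\Gamma K)(\varphi^2)=2\varphi\tilde f-q$. Hence
$$Gq=2G(\varphi f)-2G(\varphi\,\mathcal D\psi)-\varphi^2.$$
For the middle term we use the product rule
$$\varphi\,\mathcal D\psi=\mathcal D(\varphi\psi)-\int_0^\infty e^{-r}\big(\varphi(\zeta)-\varphi(\zeta-r)\big)\psi(\zeta-r)\,dr.$$
The integral is bounded in modulus by $(q_0\,\Gamma(\psi^2))^{1/2}\le q/4+3\Gamma(\psi^2)$. Lemma 2(b) and Step 1 give $\|G\mathcal D(\varphi\psi)\|_0\lesssim\|f\|_Y^2$. Therefore
$$[\![q]\!]\le C\|f\|_Y^2+\tfrac12[\![q]\!]+6[\![\psi^2]\!].$$
By (A5), it follows that

$$
[\![H]\!]\lesssim\|f\|_Y^2+\|S\|^2\|H\|_{\rm c}.\tag{A9}
$$

Finally, apply $\mathcal D$ to (A8) and use Jensen's inequality. This gives
$$H\le3K\Gamma H+3(\mathcal Df)^2+3(\mathcal D^2\psi)^2.$$
Steps 1 and 2 show that $\|H\|_{1/2}+\|H\|_{\rm e}\lesssim\|f\|_Y^2$. Lemma 2(c), (A5) and (A9) now give $\|H\|_{\rm c}\lesssim\|f\|_Y^2+\|S\|^2\|H\|_{\rm c}$. We absorb the last term and let $\Lambda\to\infty$. ∎

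## Appendix B. Nonlinear stability

We use the operators and norms of Appendix A in the slow time $\zeta=\mu t$, for a rate $0<\mu\le\min\{1,p_0\}$ chosen below. Lemmas 4 and 5 invert the linearisation (7), and Lemma 6 bounds the nonlinear remainder. We then solve the threshold equations and check that they give the unique solution of the network.

### B.1 Inverting the linearisation

We use the Paley–Wiener theorem [20, Ch. 2, Theorem 4.1] in the following form. Suppose that

$$
F(z)=F_\infty+\int_0^\infty e^{-zr}k(r)\,dr,\qquad F_\infty\ne0,\qquad\int_0^\infty e^{\gamma_0r}|k(r)|\,dr<\infty,\tag{B1}
$$

and that $F$ has no zeros in $\operatorname{Re}z\ge-\gamma_0$. Then $1/F$ also has the form (B1).

**Lemma 4.** *Let $F$ have the form (B1) with $\gamma_0>0$, and suppose that its only zero in $\operatorname{Re}z\ge0$ is a simple zero at $0$. Then, after decreasing $\gamma_0$,*
$$\frac1{F(z)}=\frac1{F'(0)z}+\hat\Xi(z),$$
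*where $\hat\Xi$ is the Laplace transform of a measure $\Xi$ on $[0,\infty)$ with $\int e^{\gamma_0r}|\Xi|(dr)<\infty$.*

*Proof.* If a measure $\Xi$ has this moment, then $(\hat\Xi(z)-\hat\Xi(0))/z$ is the transform of the function $-\Xi((r,\infty))$, which has it too. Hence $F_1=(1+1/z)F$ has the form (B1).

The function $F_1$ has no zeros in $\operatorname{Re}z\ge0$ and tends to $F_\infty$ at infinity. It therefore has none in $\operatorname{Re}z\ge-\gamma_0$ for small $\gamma_0$. Apply the Paley–Wiener theorem to $F_1$, and use $1/F=(1+1/z)/F_1$ with $F_1(0)=F'(0)$. ∎

**Lemma 5.** *In the setting of Theorem 2 or Theorem 3, we can choose $\mu$ and the matrix $K$ defining the norms so that $\mathcal L$ has a bounded right inverse $Y\to X$. In Theorem 2, $\mu$, $\alpha_-$ and the bound are independent of $m$ and the word.*

*Proof.* Consider first Theorem 2. All letters are even. By (11), we can take $\mu$ to be a fixed multiple of $\chi$ such that $\alpha_j=\lambda_j/(d\mu)\in[\alpha_-,\frac12]$ for $j\ge2$, with $\alpha_-$ independent of $N$. Set $\alpha_1=\frac12$, a value that does not affect $\alpha\nabla$.

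In the original time variable, $\mathcal D$ has transform $z/(\mu+z)$. Apply Lemma 4 to $E$, and define the scalar convolution

$$
W=\frac\Gamma{d\mu}+\mathcal D\,\Xi,\qquad\text{with transform}\quad\frac z{(\mu+z)E(z)}.
$$

It is injective, because $(1+\mu/z)E(z)$ is the transform of a finite measure. Also $\|\Xi\|\lesssim1$ in $\mathfrak A$ once $\mu\le\gamma_0$.

Write $\mathcal L=E+\mathcal M$, where $E$ now denotes the convolution with transform $E(z)$. The operator $\mathcal M$ has the form (7), with $\mathfrak m_{jj}$ replaced by $\mathfrak m_{jj}-w_{\sigma_0}h'\,dr$. Then

$$
W\mathcal L=\mathcal D+\frac{\Gamma\mathcal M}{d\mu}+(\Xi\mathcal M)\mathcal D,
$$

and $\|\Xi\mathcal M\|=O(\chi)$ by (12). Split $\mathcal M=\mathcal M_1+\mathcal M_2$ according to
$$\Delta_{jk}(t,r)=[\varphi_j(t)-\varphi_k(t)]+[\varphi_k(t)-\varphi_k(t-r)].$$

In $\mathcal M_1$, the term $k=j-1$ is $-\lambda_j(\nabla\varphi)_j$. Telescoping the other terms gives $\mathcal M_1=-d\mu\,\alpha\nabla+S'\nabla$, with $\|S'\|=O(\chi^2)$.

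In $\mathcal M_2$, we use $\Gamma\varphi(\zeta)-\Gamma\varphi(\zeta-\mu r)=\int_{\zeta-\mu r}^\zeta\mathcal D\varphi$. By (12), this gives $\Gamma\mathcal M_2=S''\mathcal D$, with $\|S''\|=O(\mu T\chi)$.

Thus $W\mathcal L$ has the form (A2) with $\|S_1\|+\|S_2\|=O(T\chi)=o(1)$. For large $N$, Proposition 3 applies to $W\mathcal L\varphi=Wf$ and gives $\|\varphi\|_X\lesssim\mu^{-1}\|f\|_Y$.

Now consider Theorem 3, and define the norms using $\alpha_j=\alpha_-=\frac12$. The atomic part of $\mathcal L$ is lower triangular, with diagonal entries $P'(\tau_j^-)\delta_0$. Hence $\det\mathcal L(z)$ has the form (B1). Lemma 4 and Cramer's rule give
$$\mathcal L(z)^{-1}=\Pi/z+\hat\Xi(z),$$
for a constant matrix $\Pi$ and a matrix of measures $\Xi$ with an exponential moment of order $\gamma_0$.

We have $\mathcal L(0)\Pi=0$. Since the zero of the determinant is simple, $\ker\mathcal L(0)$ consists of the constant vectors, and so $\nabla\Pi=0$. Take $\mu\le\gamma_0$. Then $\varphi=\Pi\int_0^tf+\Xi*f$ solves $\mathcal L\varphi=f$ and satisfies
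$$\|\varphi\|_0+\sup e^{\kappa\zeta}g_\varphi\lesssim\sup e^{\kappa\zeta}|f|.$$
For finite $m$, the left-hand side controls $\|\varphi\|_X$, and the right-hand side is controlled by $\|f\|_Y$. ∎

### B.2 Solving the threshold equations

From now on $N$ is fixed. Constants may depend on it, but in Theorem 2 they do not depend on $m$ or the word. For $t\ge0$, write the left-hand side of (6) as $\theta+\mathcal L\varphi+\mathcal Q(\varphi)$, and set $\mathcal Q(\varphi)=0$ for $t<0$.

**Lemma 6.** *For $\varphi,\tilde\varphi$ in a small ball about $0$ in $X$,*
$$\|\mathcal Q(\varphi)-\mathcal Q(\tilde\varphi)\|_Y\lesssim(\|\varphi\|_X+\|\tilde\varphi\|_X)\,\|\varphi-\tilde\varphi\|_X.$$

*Proof.* Put $\Omega_\varphi=((g_\varphi^2)^\sharp)^{1/2}$. Since $\kappa\le1/8$,
$$\|\Omega_\varphi\|_{1/2}+\|\Omega_\varphi\|_{\rm e}+[\![\Omega_\varphi^2]\!]^{1/2}\lesssim\|\varphi\|_X.$$
Telescoping in the index and using (A1) in time, we find for $r\ge-1$

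$$
|\Delta_{jk}(t,r)|\lesssim e^{|j-k|/3+\mu|r|/6}\,(\Omega_\varphi)_j(\mu t+1).\tag{B2}
$$

The synaptic terms of $\mathcal Q(\varphi)-\mathcal Q(\tilde\varphi)$ are

$$
\sum_k\int w_\sigma(r-\tau_{jk})\int_{\tilde\Delta_{jk}}^{\Delta_{jk}}\big(h'(r+y)-h'(r)\big)\,dy\,dr.
$$

For $|y|\le1$, the inner integrand vanishes when $r<-1$. Otherwise it is $O(|y|e^{-p_0r}+\mathbf 1_{|r|\le|y|})$, where the indicator accounts for the corner of $h$. By (B2), the indicator confines $r$ to a subinterval of $[-1,1]$ of length $\lesssim e^{|j-k|/3}(\Omega_\varphi+\Omega_{\tilde\varphi})_j(\mu t+1)$. The reset terms obey the same bound without the indicator, since the intervals of the wave are bounded below.

Inserting (B2), we obtain

$$
|\mathcal Q(\varphi)-\mathcal Q(\tilde\varphi)|_j(t)\lesssim\Big(\sum_ke^{|j-k|-p_0|\tau_{jk}|/2}\Big)F_j(\mu t+1),\qquad F=(\Omega_\varphi+\Omega_{\tilde\varphi})\,\Omega_{\varphi-\tilde\varphi}.
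$$

The sum is finite in Theorem 3. In Theorem 2 it is uniformly bounded once $pT\ge4$.

Each $\Omega$ satisfies $\Omega_k(\zeta')\le e^{|j-k|/4+(\zeta-\zeta')/8}\Omega_j(\zeta)$ for $\zeta'\le\zeta$, so $F^\sharp=F$. The required bounds in $\|\cdot\|_1$ and $\|\cdot\|_{\rm e}$ follow by multiplying the bounds on the two factors. The bound in $\|\cdot\|_{\rm c}$ follows from the Cauchy–Schwarz inequality for the positive operator $G$, which commutes with time shifts. ∎

### B.3 Proof of Theorems 2 and 3

*Construction.* Let $\rho(x,t)$ be the voltage component of the free linear evolution of the initial perturbation, continued backwards to $t=-1$. Then $|\rho|+|\partial_t\rho|\lesssim\varepsilon e^{-p_0t}$. We seek firing times of the form (5) with $\varphi=0$ for $t<0$. Define

$$
\Psi(x,t)=\sum_k\int w(x-y)h(t-t_k(y))\,dy-\sum_k\eta(t-t_k(x))+\rho(x,t),
$$

where the sums include the unperturbed past, and let $\Psi_j=\Psi+\eta(t-t_j(x))$. The conditions $\Psi_j(x,t_j(x))=\theta$, imposed whenever $\tau_j+\sigma x\ge0$, are equivalent to

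$$
(\mathcal L\varphi)_j(t)=-\mathcal Q(\varphi)_j(t)-\mathbf 1_{t\ge0}\,\rho\Big(\frac{t-\tau_j}\sigma,\ t+\varphi_j(t)\Big).
$$

The last term has $Y$-norm $O(\varepsilon)$, and Lipschitz constant $O(\varepsilon)$ as a map $X\to Y$. By Lemmas 5 and 6 and the contraction principle, there is a solution with $\|\varphi\|_X\lesssim\varepsilon$.

This gives (13). The left-hand side of (14) equals $|\Delta_{j,j-1}(t,T_j)|$, so (B2) gives (14) with $\gamma=\kappa\mu$. For each fixed $j$, both $\mathcal D\varphi_j$ and $(\nabla\varphi)_j$ decay exponentially. By (A1), the $\varphi_j$ therefore converge exponentially to a common limit.

*No other threshold crossings.* We compare $\Psi$ with $P(\xi)$, where $\xi=t-\sigma x$ and $t\ge-1$. The synaptic terms change by $O(\varepsilon)$. So do their time derivatives, because the corner of $h$ is crossed only for $y$ in uniformly separated intervals of length $O(\varepsilon)$. Each reset term changes by $O(\varepsilon)$ in $C^1$, summably in $k$, except between its perturbed and unperturbed firing times. From (4) we obtain the following:

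- $\partial_t\Psi_j\ge c_0/2$ for almost every $t$ with $|\xi-\tau_j|\le2r_0$;
- $\Psi=P+O(\varepsilon)$ if $|\xi-\tau_j|>C\varepsilon$ for every $j$;
- $\Psi=\theta-1+O(\varepsilon)$ if $|\xi-\tau_j|\le C\varepsilon$ and $t>t_j(x)$.

Consequently there is $0<c_1\le c_0/2$ such that, for $t\ge0$,

$$
\Psi(x,t)\le\theta-c_1\min\{1,\ t^+-t\},\tag{B3}
$$

where $t^+\le\infty$ is the first of the times $t_j(x)$ that is at least $t$.

*No new firing time is negative.* Let $\ell$ be the supremum of $\max\{0,-t_j(x)\}$ over all $(j,x)$ with $\tau_j+\sigma x\ge0$. Then $\ell\lesssim\varepsilon$.

Suppose that such a pair has $t_j(x)<0$. The value $\Psi_j(x,0)$ differs from the prescribed value $v(x,0)-v_{\rm rest}\le\theta$ only through spikes with $t_k(y)<0\le\tau_k+\sigma y$. These occupy uniformly separated intervals of length $O(\varepsilon)$, and each has $|h(-t_k(y))|\lesssim\ell$. Hence
$$\theta+\tfrac12c_0|t_j(x)|\le\Psi_j(x,0)\le\theta+C\varepsilon\ell.$$
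Taking the supremum gives $\ell=0$ for small $\varepsilon$.

For $t\ge0$, the function $v_{\rm rest}+\Psi$ is therefore exactly the voltage (2) for the given initial state. By (B3), we have constructed a solution.

*Uniqueness.* Suppose that another solution has the same firing times in $[0,t_*)$, for some $t_*\ge0$. Let $f(x)$ and $\tilde f(x)$ be the first firing times at or after $t_*$ in our solution and in the other one. On $[t_*,t_*+\ell]$, let $\Psi^\circ$ and $\tilde\Psi^\circ$ be the two values of $v-v_{\rm rest}$, with resets at or after $t_*$ omitted.

As $\ell\to0$, both stay within $o(1)$ of their common value at $t_*$, uniformly in $x$. So for small $\ell$ no neuron fires twice in this window, and $e_*:=\sup|\Psi^\circ-\tilde\Psi^\circ|=o(1)$.

Before time $f$ we have (B3), and after it we have $\Psi^\circ-\theta\ge c_1(t-f)$. Thus $\min\{f,t_*+\ell\}$ and $\min\{\tilde f,t_*+\ell\}$ differ by at most $e_*/c_1$. They can differ only where $f\le t_*+\ell+e_*/c_1$, and hence only where $|\tau_j+\sigma x-t_*|\le C\varepsilon+o(1)$ for some $j$.

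Since $h$ is Lipschitz, (2) now gives $e_*\le C(\varepsilon+o(1))e_*$, so $e_*=0$. The two solutions therefore agree on $[0,t_*+\ell)$. There is no largest finite $t_*$ of agreement, and so they agree for all time. ∎
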